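\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Dd}{\Delta^{\mathrm{den}}}
\newcommand{\Ds}{\Delta^{\mathrm{sup}}}

\title{The cost of the ambient dimension\\ in density estimation on an unknown manifold}
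\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ points from a $\beta$-Hölder density, bounded below, on an unknown closed $(\beta+1)$-smooth submanifold of $\R^p$ of dimension $d$, with $\beta\geq1$ and $d\geq2$. For fixed $p$, a recent generative estimator attains the minimax rate $n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}$, up to logarithms, under every $\gamma$-Hölder Integral Probability Metric (IPM) with $\gamma\geq1$. We show how far this guarantee can be made uniform in $p$. With derivatives measured in operator norm and bounded by a large enough fixed constant, we determine the minimax risk jointly in $n$ and $p$, up to powers of $\log n$, for every $\gamma>0$. For $\gamma\ge1$, the fixed-dimension rate holds uniformly in $p$ if and only if $d\leq4(\beta+1)$ or $\gamma\leq\beta+2+4\beta(\beta+1)/d$. Otherwise the rate for $p\geq n$ is $n^{-2(\beta+1)/d}$, however large $\gamma$ is, and this is polynomially slower than when the support is known. For $\gamma\geq d/2$ we find the exact power of $p$ in front of $n^{-1/2}$. One estimator, which belongs to the model but is not claimed to be computationally efficient, attains the rates for all $\gamma$ at once.
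\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From intrinsic rates to the ambient dimension}

The manifold hypothesis is meant to explain why distributions can be learned in spaces whose dimension $p$ is as large as the sample size $n$. Rates whose exponent involves only the intrinsic dimension $d$ support this explanation as long as their constants do not grow too fast with $p$.

\citet{S25} constructs a generative estimator of a $\beta$-smooth density on an unknown $(\beta+1)$-smooth manifold. It is trained against discriminators of smoothness $d/2$ and reaches the rate $n^{-1/2}$ for the corresponding IPM. An interpolation inequality then gives the rate
\begin{equation}\label{eq:classical}
n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}
\end{equation}
for every $\gamma\geq1$, up to logarithms. This cannot be improved as a function of $n$, but the constants are allowed to depend on $p$. For the Wasserstein distance, which corresponds to $\gamma=1$, the ambient dimension is known to be harmless \citep{D22,ADR24}. We ask whether the same is true for the smoother metrics on which this approach relies.

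The answer is negative, and an informal example shows why. Cover a flat piece of manifold with $n$ bumps of width $n^{-1/d}$ and height $n^{-(\beta+1)/d}$. A constant fraction of them contain no observation. When $p$ is fixed, a smooth test function averages over many bumps and their effects cancel. When $p\geq n$, the bumps can point in orthogonal directions, and one quadratic form of norm one can weigh each of them separately. A quadratic form is smooth to all orders, so this suggests an error of $n^{-2(\beta+1)/d}$ for every $\gamma$. For smaller $p$ the directions must be reused. The worst manifolds then carry a hierarchy of bumps, and are probed by polynomials of higher degree.

We measure all derivatives in operator norm, so that the problem is invariant under rotations of $\R^p$. Under Assumption~\ref{ass:model} below, and up to powers of $\log n$, we obtain:
\begin{itemize}
\item (i) the minimax risk for all $n$, $p$ and $\gamma>0$, with the support unknown and with the support known;
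\item (ii) a necessary and sufficient condition for \eqref{eq:classical} to hold uniformly in $p$;
\item (iii) the exact power of $p$ in the rate $n^{-1/2}$ for $\gamma\geq d/2$, which is positive exactly when $d>4(\beta+1)$;
\item (iv) an estimator that satisfies the same assumptions as the target and is optimal for all $\gamma>0$ simultaneously, uniformly in $p$.
\end{itemize}

\subsection{Related works}

\subsubsection{Minimax rates on an unknown manifold}
The closest results are the following.
\begin{itemize}
\item \citet{TY23} determine the minimax rate under Hölder IPMs for fixed $p$. In our notation it is the maximum of \eqref{eq:classical} and $n^{-(\beta+1)\gamma/d}$. The last term comes from the unknown support and matters only for $\gamma<1$. We find that in high ambient dimension the support matters again when $\gamma$ is large.
\item \citet{S24} obtains \eqref{eq:classical} for all $\gamma\geq1$ with a single minimum distance estimator over the model, and \citet{S25} gives a generative construction with the same guarantee. The constants depend on $p$ in both works.
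\item \citet{D22} proves minimax Wasserstein bounds whose constants do not depend on $p$. For diffusion models, the bound of \citet{TY24} has a factor polynomial in $p$, which \citet{ADR24} reduce to a logarithmic one under a stronger smoothness assumption on the manifold. Further intrinsic Wasserstein rates for diffusion models are given by \citet{FSLN26} and \citet{CBB26}.
\end{itemize}
We are not aware of an earlier lower bound for this problem that grows with $p$, or of an upper bound with the right dependence on $p$ for smooth IPMs.

\subsubsection{Origin of the tools}
Resampling the bumps that contain no observation goes back to \citet{B59} in numerical integration, and hidden bumps give the lower bounds for manifold estimation of \citet{AL19}. The bound on the norm of a random sign tensor is classical \citep{BGN75,TS14}. So is the bound on a smooth function with many scattered zeros \citep{NWW05}. We include the short proofs of both. Our upper bound decomposes the test function across scales, as \citet{K20} does for empirical measures, and minimizes a distance over the model, as in \citet{S24}. Our contributions are the nested family of manifolds of Section~\ref{sec:hard} and the multilinear discriminators of Section~\ref{sec:estimator}, which match each other at every scale.

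\section{Setting and main result}

\subsection{Hölder spaces, IPMs and notation}
We write $|\cdot|$ for Euclidean norms. The norm of a multilinear map is $\|T\|=\sup|T[v_1,\dots,v_i]|$, the supremum being over unit vectors. For $\eta>0$ let $\underline\eta=\lceil\eta\rceil-1$. For a map $f$ from a convex subset of a Euclidean space to another Euclidean space, let
\[
\|f\|_\eta=\max_{0\le i\le\underline\eta}\ \sup_x\|\nabla^if(x)\|+\sup_{x\ne y}\frac{\|\nabla^{\underline\eta}f(x)-\nabla^{\underline\eta}f(y)\|}{|x-y|^{\eta-\underline\eta}} .
\]
The Hölder IPM of order $\gamma>0$ is
\[
d_\gamma(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu')\ :\ f:\R^p\to\R,\ \|f\|_\gamma\le1\Big\}.
\]
We have $d_\gamma\le3d_{\gamma'}$ when $\gamma'\le\gamma$. The product rule, the chain rule and Taylor's formula hold in these norms with constants that do not depend on the dimensions. We will also use that, for $0<\ell\le1$,
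\begin{equation}\label{eq:scaling}
\sup_x\|\nabla^if(x)\|\le\ell^{\eta-i}\ \text{ for all } 0\le i\le\lceil\eta\rceil\quad\Longrightarrow\quad\|f\|_\eta\le3 .
\end{equation}

\citet{S25} defines Hölder norms through partial derivatives. For fixed $p$ the choice of norm on the derivatives only changes constants, but it matters for the dependence on $p$. We use operator norms, as \citet{AL19} and \citet{D22} do. They require no choice of coordinates, and on a ball of fixed radius they make $d_1$ equivalent to the Wasserstein distance uniformly in $p$. All our statements about $p$ refer to this convention.

The letters $c,C$ denote positive constants that may depend on $d$, $\beta$, $\gamma$ and the constant $K$ below, but never on $n$ or $p$. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\approx b$ for $cb\le a\le C\log(n)^Cb$.

\subsection{Assumptions}
Fix $d\ge2$, $\beta\ge1$ and $K>1$, and put
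\[
k=\beta+1 .
\]
For a submanifold $\M$, let $\pi_x$ be the orthogonal projection onto the tangent space $T_x\M$.

\begin{definition}[Manifold condition]\label{def:manifold}
A compact $d$-dimensional submanifold $\M\subset B^p(0,K)$ without boundary satisfies the manifold condition if for every $x\in\M$ there is a map $\Psi_x:B_{T_x\M}(0,1/K)\to\M$ such that $\Psi_x(0)=x$, $\pi_x(\Psi_x(v)-x)=v$, $\|\Psi_x\|_k\le K$, and the image of $\Psi_x$ contains $\M\cap B^p(x,1/K)$.
\end{definition}

\begin{definition}[Density condition]
A probability measure $\mu$ on such a manifold satisfies the density condition if it has a density $f_\mu\ge1/K$ with respect to the volume measure, with $\|f_\mu\circ\Psi_x\|_\beta\le K$ for all $x\in\M$.
\end{definition}

\begin{assumption}[Statistical model]\label{ass:model}
The observations $X_1,\dots,X_n$ are i.i.d.\ with law $\mu^\star\in\cP_p$, where $\cP_p$ is the set of measures on $\R^p$ satisfying both conditions. We assume $n\geq 2$, $p>d$ and $K\ge K_0(d,\beta)$, the constant of Lemma~\ref{lem:graph}.
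\end{assumption}

This is the model of \citet[Assumption 1]{S25}, written with operator norms. The minimax risks with unknown and with known support are
\[
\cR_\gamma(n,p)=\inf_{\hat\mu}\sup_{\mu^\star\in\cP_p}\E\,d_\gamma(\hat\mu,\mu^\star),\qquad
\cR^{\rm known}_\gamma(n,p)=\sup_{\M}\ \inf_{\hat\mu}\sup_{\substack{\mu^\star\in\cP_p\\ {\rm supp}\,\mu^\star=\M}}\E\,d_\gamma(\hat\mu,\mu^\star).
\]
The infima are over all estimators with values in the finite signed measures.

\subsection{Main result}
The resolutions at which the support and the density can be estimated are
\[
h=n^{-1/d}\qquad\text{and}\qquad\delta=n^{-1/(2\beta+d)} .
\]
For $s\in(0,1]$ and an integer $l\ge0$, let $s_l=1\wedge(p^{l/d}s)$. Thus a cube of side $s_{l+1}$ has at most $p$ times the volume of a cube of side $s_l$. For $\gamma\geq1$ and an integer $j\in[0,\gamma-1]$, put
\begin{equation}\label{eq:Omega}
\Omega_{\gamma,j}(s)=(s_0s_1\cdots s_{j-1})^k\,s_j^{\gamma-1-j},\qquad\Omega_\gamma(s)=\max_j\Omega_{\gamma,j}(s),
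\end{equation}
where an empty product is $1$. For $\gamma<1$, put $\Omega_\gamma=0$. The two parts of the rate are
\begin{equation}\label{eq:rates}
\Dd_\gamma=\delta^{\beta+\gamma}+\max_{\delta\le s\le1}\frac{s^k\,\Omega_\gamma(s)}{\sqrt{ns^d}},\qquad
\Ds_\gamma=h^{k\gamma}+\max_{h\le s\le1}\frac{h^k\,\Omega_\gamma(s)}{\sqrt{ns^d}} .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:model}, for every $\gamma>0$,
\[
\cR_\gamma(n,p)\approx\Dd_\gamma+\Ds_\gamma\qquad\text{and}\qquad\cR^{\rm known}_\gamma(n,p)\approx\Dd_\gamma .
\]
The upper bound on $\cR_\gamma$ is attained by an estimator that takes values in $\cP_p$ and does not depend on $\gamma$.
\end{theorem}

The lower bounds lose no logarithm. For bounded $p$ and $\gamma\geq 1$ we have $\Omega_\gamma(s)\asymp s^{\gamma-1}$, and the theorem gives back \eqref{eq:classical}. For $\gamma<1$, it shows that the rate of \citet{TY23} holds uniformly in $p$. The two other extreme regimes have simple forms.

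\begin{corollary}\label{cor:large}
Under Assumption~\ref{ass:model}, let $\gamma\ge1$ and $p\ge n$. Then
\[
\cR_\gamma(n,p)\approx n^{-\frac12}\vee n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-\frac{2(\beta+1)}d},\qquad
\cR_\gamma^{\rm known}(n,p)\approx n^{-\frac12}\vee n^{-\frac{\beta+\gamma\wedge(2\beta+2)}{2\beta+d}},
\]
and the upper bounds hold for all $p$. Hence $\sup_p\cR_\gamma(n,p)$ has the order \eqref{eq:classical}, up to logarithms, if and only if
\begin{equation}\label{eq:threshold}
d\le4(\beta+1)\qquad\text{or}\qquad\gamma\le\beta+2+\frac{4\beta(\beta+1)}d .
\end{equation}
If \eqref{eq:threshold} fails and $p\ge n$, then $\cR_\gamma(n,p)\approx n^{-2(\beta+1)/d}$, which exceeds $\cR_\gamma^{\rm known}(n,p)$ by a power of $n$.
\end{corollary}

\begin{corollary}\label{cor:constant}
Under Assumption~\ref{ass:model}, let $\gamma\ge d/2$ and
\[
a_\star=\max_{j\in\{0,1,2,\dots\}}\ \frac j2\Big(1-\frac{(j+3)(\beta+1)}d\Big),
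\]
with smallest maximizer $j_\star$. Then $\cR_\gamma(n,p)\le C\log(n)^C\,p^{a_\star}n^{-1/2}$ for all $n$ and $p$, and
\[
\cR_\gamma(n,p)\ge\cR_\gamma^{\rm known}(n,p)\ge c\,p^{a_\star}n^{-1/2}\qquad\text{whenever } n\ge p^{j_\star(2\beta+d)/d}.
\]
\end{corollary}

Both corollaries are proved in Section~\ref{app:rates}. The exponent $a_\star$ is positive exactly when $d>4(\beta+1)$, and it then equals $\frac d{8(\beta+1)}$ up to a bounded term. For example, $\beta=2$ and $d=40$ give the rate $p/\sqrt n$.

The case $\gamma=d/2$ is the first step of the analysis of \citet[Theorem 4]{S25}. Corollary~\ref{cor:constant} shows that for $d>4(\beta+1)$, no estimator satisfies that bound with a constant free of $p$, even if it is given the manifold. This does not contradict that paper, whose constants may depend on $p$. It does mean that the dimension-free rates in the range \eqref{eq:threshold} cannot be obtained by interpolating from a dimension-free bound of order $n^{-1/2}$ on $d_{d/2}$.

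\section{Construction of the hard distributions}\label{sec:hard}
In this section we build the measures behind the lower bounds. They are graphs over a flat part of a fixed hypersurface, and the graphs carry bumps at the scales $s_0,\dots,s_{j-1}$.

\subsection{Graphs over a flat face}
Fix a smooth closed hypersurface $\M_0\subset\R^{d+1}\subset\R^p$ whose intersection with $[-1,2]^d\times[-1,1]$ is $[-1,2]^d\times\{0\}$. Let $\mu_0$ be its uniform law and $\kappa=1/{\rm vol}(\M_0)$. Write points of $\R^p$ as $(u,y)\in\R^d\times\R^{p-d}$.

Let $U:\R^d\to\R^{p-d}$ and $\xi:\R^d\to\R$ be smooth and supported in $[0,1]^d$, with $\int\xi=0$. We define $\mu[U,\xi]$ by replacing the restriction of $\mu_0$ to $[0,1]^d\times\{0\}$ with the image of $\kappa(1+\xi(u))\,du$ under $u\mapsto(u,U(u))$, $u\in[0,1]^d$.

\begin{lemma}\label{lem:graph}
There are $c_0>0$ and $K_0$, depending only on $d$ and $\beta$, such that $\mu[U,\xi]\in\cP_p$ whenever $K\ge K_0$, $\|U\|_k\le c_0$ and $\|\xi\|_\beta\le1/2$.
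\end{lemma}
The proof is in Section~\ref{app:graph}.

\subsection{Nested bumps}\label{sec:tree}
Fix $s\in[h,1]$. If $\gamma\ge1$ and $p\ge d+\lfloor\gamma\rfloor$, fix an integer $j\in[0,\gamma-1]$ and let $b=\lfloor((p-d)/\lfloor\gamma\rfloor)^{1/d}\rfloor$, so that $b\asymp p^{1/d}$. Otherwise take $j=0$ and $b=1$. This loses nothing, since $\Omega_\gamma\le C\Omega_{\gamma,0}$ for bounded $p$. In both cases $q=b^d$ satisfies $(j+1)q\le p-d$.

\paragraph{The tree}
For a cube $Q$, let $Q^\circ$ be the concentric cube of half the side. Divide $[0,1]^d$ into $\lceil1/s_j\rceil^d$ equal cubes, which we call roots, or cubes of level $j$. For $l=j-1,\dots,0$ and each cube $Q$ of level $l+1$, divide $Q^\circ$ into $(b\wedge\lceil s_{l+1}/s_l\rceil)^d$ equal cubes of level $l$. The cubes of level $0$ are the leaves.

Since $1\le s_{l+1}/s_l\le p^{1/d}$, the cubes of level $l$ have side $\ell_l\asymp s_l$, and the number of leaves is $\asymp s^{-d}$. Give each cube $Q$ that is not a root a label $\iota(Q)\in\{1,\dots,q\}$, with distinct labels for siblings. A leaf $Q$ has ancestors $Q=Q_0\subset Q_1\subset\dots\subset Q_j$. It is determined by its root $Q_j$ and the labels $\iota(Q_0),\dots,\iota(Q_{j-1})$.

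\paragraph{The measures}
Fix a smooth $\psi:\R^d\to[0,1]$ supported in $(0,1)^d$ and equal to $1$ on $([0,1]^d)^\circ$. Let $\psi_Q$ be its copy on a cube $Q$, obtained by translating and dilating the variable. Let $e_1,\dots,e_q$ be the canonical basis of $\R^q$, let $c_1$ be a small constant, and put
\[
V_l=c_1\ell_l^k\sum_{Q\text{ of level }l}\psi_Q\,e_{\iota(Q)},\qquad 0\le l<j .
\]
A pair $(\omega,\xi)$ of smooth real functions is \emph{admissible} if:
\begin{itemize}
\item both functions are supported in the union of the cubes $Q^\circ$, over the leaves $Q$;
\item $\int\xi=0$ and $\|\xi\|_\beta\le1/2$;
\item for some $\ell\le\ell_0$, we have $\|\nabla^i\omega\|\le c_1\ell^{k-i}$ for all $i\le\lceil k\rceil$.
\end{itemize}
Let $g=(g_Q)$ be independent uniform elements of $\{\pm q^{-1/2}\}^q$, one for each leaf. For an admissible pair, put
\[
W=\sum_{Q\text{ leaf}}\omega\,\mathbf 1_Q\,g_Q,\qquad U=(W,V_0,\dots,V_{j-1},0),\qquad\mu_{g,\omega,\xi}=\mu[U,\xi].
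\]
By \eqref{eq:scaling} and Lemma~\ref{lem:graph}, we can fix $c_1$ so small that all these measures belong to $\cP_p$, and that $|U|\le\ell_j$ and $\|\nabla U\|\leq 1$.

\begin{proposition}\label{prop:separation}
Let $\gamma\ge1$. For any two admissible pairs,
\[
\E_g\,d_\gamma(\mu_{g,\omega,\xi},\mu_{g,\omega',\xi'})\ \ge\ c\,\Omega_{\gamma,j}(s)\sum_{Q\text{ leaf}}\Big|\int_Q\big(\omega(1+\xi)-\omega'(1+\xi')\big)\,du\Big| .
\]
\end{proposition}
The proof is in Section~\ref{app:separation}. The maps $V_l$ write the address of each leaf in the normal coordinates. A polynomial of degree $j+1$ reads this address and assigns an arbitrary sign to each leaf. The randomness of the directions $g_Q$ keeps its norm bounded.

\subsection{Lower bounds}
We apply Proposition~\ref{prop:separation} in two ways. In the first, $\omega$ is fixed and $\xi$ is random, so the manifold may be revealed to the statistician. In the second, $\xi=0$ and $\omega$ is a random sum of bumps of width $h$.

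\begin{proposition}\label{prop:lowden}
Under Assumption~\ref{ass:model}, $\cR_\gamma(n,p)\ge\cR^{\rm known}_\gamma(n,p)\ge c\,\Dd_\gamma$ for every $\gamma>0$.
\end{proposition}

\begin{proposition}\label{prop:lowsup}
Under Assumption~\ref{ass:model}, $\cR_\gamma(n,p)\ge c\,\Ds_\gamma$ for every $\gamma>0$.
\end{proposition}
The proofs are in Sections~\ref{app:lowden} and~\ref{app:lowsup}.

\section{Construction of the estimator}\label{sec:estimator}
The first half of the sample fixes charts and a multiscale approximation of the support. These define classes of discriminators, which are used with the second half. No constant in this section depends on $\gamma$. We assume that $n$ exceeds a constant $n_0$, and return a fixed element of $\cP_p$ otherwise.

\subsection{Charts common to all candidates}
Let $\X=\{X_1,\dots,X_{\lfloor n/2\rfloor}\}$, and let $\mu_n$ be the empirical measure of the other observations. Let $\epsilon$ be the smallest power of $2$ above $(C_1\log n/n)^{1/d}$, for a large constant $C_1$. We take $n_0$ large enough that $2h\le\epsilon\le\delta$. The set of candidates is
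\[
\cP(\X)=\big\{\mu\in\cP_p:\ \X\subset{\rm supp}\,\mu,\ \text{and every point of }{\rm supp}\,\mu\text{ is within }\epsilon\text{ of }\X\big\}.
\]
If it is empty, we again return a fixed element of $\cP_p$.

\begin{proposition}\label{prop:charts}
We have $\mu^\star\in\cP(\X)$ with probability at least $1-1/n$. When $\cP(\X)\neq\emptyset$, one can construct from $\X$ at most $C$ triples $(\rho_a,L_a,\tilde\phi_a)$ with the following properties. The function $\rho_a:\R^p\to[0,1]$ is smooth, the map $L_a:\R^p\to\R^d$ is affine and sends ${\rm supp}\,\rho_a$ into $[0,1]^d$, and $\tilde\phi_a:[0,1]^d\to\R^p$ satisfies $\|\tilde\phi_a\|_k\le C$. For every $\mu\in\cP(\X)$, we have $\sum_a\rho_a=1$ on ${\rm supp}\,\mu$, and there are $\phi_a$ and $\zeta_a$ on $[0,1]^d$ with
\[
\rho_a\mu=(\phi_a)_\#(\zeta_a\,du),\qquad L_a\circ\phi_a={\rm Id},\qquad\|\zeta_a\|_\beta\le C,\qquad\sup|\phi_a-\tilde\phi_a|\le C\epsilon^k .
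\]
The map $\phi_a$ depends on $\mu$ only through its support.
\end{proposition}
The proof is in Section~\ref{app:charts}.

\subsection{Discriminator classes}
Fix a chart, drop the index $a$, and write $u=Lx$. For dyadic $t\in[\epsilon,1]$, let $\phi_t$ be equal, on each dyadic cube of side $t$, to the Taylor polynomial of degree $\underline k$ of $\tilde\phi$ at the centre of that cube. Define
\[
w_t(x)=\phi_t(u)-\phi_{2t}(u)\quad(\epsilon\le t\le1/2),\qquad\qquad w_{\epsilon/2}(x)=x-\phi_\epsilon(u).
\]
For every dyadic $r\in[\epsilon,1]$, and $\rho\mu$-almost everywhere for every $\mu\in\cP(\X)$, we then have
\begin{equation}\label{eq:telescope}
x=\phi_r(u)+\sum_{\epsilon/2\le t<r}w_t(x),\qquad|w_t(x)|\le Ct^k .
\end{equation}
Only $w_{\epsilon/2}$ depends on more than $u$. It carries what the first half of the sample has not revealed about the support.

Let $J=\lceil d/2\rceil-1$. An \emph{index} is a tuple $\bt=(t_1,\dots,t_{j+1})$ of dyadic numbers with $0\le j\le J$, such that
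\[
\epsilon/2\le t_1\le\dots\le t_j<t_{j+1}\qquad\text{and}\qquad r:=t_{j+1}\in[\epsilon,1].
\]
The class $\cD_{a,\bt}$ consists of the functions
\[
x\longmapsto\rho(x)\,A(u)\big[w_{t_1}(x),\dots,w_{t_j}(x)\big].
\]
Here $A$ takes values in the $j$-linear forms on $\R^p$, satisfies $\sup_u\|A(u)\|\le1$, and is a polynomial of degree at most $(J+1)\lceil\beta\rceil$ on each dyadic cube of side $r$. The \emph{amplitude} and the \emph{effective scale} of the index are
\[
\alpha(\bt)=(t_1\cdots t_j)^k,\qquad
s(\bt)=\begin{cases}r&\text{if }j=0,\\ \max_{0\le l<j}\ p^{-l/d}\,t_{l+2}&\text{if }j\ge1.\end{cases}
\]

\subsection{Adversarial estimator}
For a signed measure $\lambda$, let
\[
\cL(\lambda)=\max_{a,\bt}\ \frac{\sqrt{n\,s(\bt)^d}}{\alpha(\bt)}\ \sup_{D\in\cD_{a,\bt}}\Big|\int D\,d\lambda\Big| .
\]
The estimator is any $\hat\mu\in\cP(\X)$ such that
\begin{equation}\label{eq:estimator}
\cL(\hat\mu-\mu_n)\le1+\inf_{\mu\in\cP(\X)}\cL(\mu-\mu_n).
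\end{equation}
When the support is known, we keep in $\cP(\X)$ only the measures with that support. The choices involved can be made universally measurable by the Jankov--von Neumann selection theorem, and we do not comment on this further. Unlike \citet{S25}, we make no claim of tractability.

\section{Proof of the minimax optimality}
The upper bound has a stochastic part and a deterministic part.

\begin{proposition}\label{prop:stochastic}
On the event $\mu^\star\in\cP(\X)$, we have $\E[\cL(\mu_n-\mu^\star)\mid\X]\le C\log(n)^{J+3/2}$.
\end{proposition}
The proof is in Section~\ref{app:stochastic}. The first argument of $A$ costs no factor of $p$, because the error of an empirical mean in a Hilbert space does not depend on its dimension. Each further argument costs either a factor $p$ or a refinement of the grid. The scale $s(\bt)$ records the cheapest combination.

\begin{proposition}\label{prop:deterministic}
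Let $0<\gamma\le d/2$ and $\mu,\mu'\in\cP(\X)$. Then
\[
d_\gamma(\mu,\mu')\le C\log(n)^C\big(1+\cL(\mu-\mu')\big)\big(\Dd_\gamma+\Ds_\gamma\big).
\]
The term $\Ds_\gamma$ can be omitted if $\mu$ and $\mu'$ have the same support.
\end{proposition}
The proof is in Section~\ref{app:deterministic}. For larger $\gamma$, we use that the rate stops improving at $d/2$.

\begin{lemma}\label{lem:rates}
We have $\Dd_\gamma\ge n^{-1/2}$ for every $\gamma>0$. For $\gamma\ge d/2$, we have $\Dd_{d/2}\le C\Dd_\gamma$ and $\Ds_{d/2}\le C(\Dd_\gamma+\Ds_\gamma)$.
\end{lemma}
The proof is in Section~\ref{app:rates}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bounds are Propositions~\ref{prop:lowden} and~\ref{prop:lowsup}. Since $d_\gamma\le2$ between probability measures and $\Dd_\gamma\ge n^{-1/2}$, the case $n<n_0$ and the event $\mu^\star\notin\cP(\X)$ contribute at most $C\Dd_\gamma$ to the risk. When $\mu^\star\in\cP(\X)$, \eqref{eq:estimator} and the triangle inequality give
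\[
\cL(\hat\mu-\mu^\star)\le1+2\cL(\mu_n-\mu^\star).
\]
For $\gamma\le d/2$, both upper bounds now follow from Propositions~\ref{prop:stochastic} and~\ref{prop:deterministic}. For $\gamma>d/2$, they follow from $d_\gamma\le3d_{d/2}$ and Lemma~\ref{lem:rates}.
\end{proof}

\appendix

\section{Proofs of the lower bounds}

\subsection{Technical lemmas}
The first lemma is also used for the upper bound.

\begin{lemma}\label{lem:inverse}
Let $\Lambda\geq 1$ and $\phi:B^d(0,1/\Lambda)\to\R^p$ with $\|\phi\|_k\le\Lambda$. Let $\pi$ be the orthogonal projection onto a $d$-dimensional subspace $E$, and suppose $|\pi\nabla\phi(0)v|\ge|v|/\Lambda$ for all $v$. Put $G=\pi(\phi-\phi(0))$. There are $r_0$ and $C$, depending only on $d$, $\beta$ and $\Lambda$, and a map $H:B_E(0,r_0)\to B^d(0,1/\Lambda)$ such that
\[
\|H\|_k\le C,\qquad G\circ H={\rm Id},\qquad H(G(u))=u\ \text{ for }|u|<r_0/\Lambda .
\]
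In particular $\|\phi\circ H\|_k\le C$, after increasing $C$.
\end{lemma}
\begin{proof}
The map $G$ acts between spaces of dimension $d$. It satisfies $\|G\|_k\le3\Lambda$ and $\|\nabla G(0)^{-1}\|\le\Lambda$, and $\nabla G$ is $\Lambda$-Lipschitz because $k\ge2$. The inverse function theorem gives $H$ on a ball whose radius depends only on $\Lambda$. The bound on $\|H\|_k$ follows by induction from $\nabla H=(\nabla G\circ H)^{-1}$. The last claim is the chain rule.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $T$ be a $(j+1)$-linear form on $\R^q$ whose coefficients in the canonical basis are independent, each being either $0$ or uniform on $\{\pm q^{-1/2}\}$. Then $\|T\|\le C_j$ with probability at least $1/2$, where $C_j$ depends only on $j$.
\end{lemma}
\begin{proof}
The unit sphere has a $\frac1{2(j+1)}$-net with at most $(4j+5)^q$ points. By multilinearity, $\|T\|$ is at most twice the maximum of $|T|$ over tuples of points of the net. For a fixed tuple of unit vectors, Hoeffding's inequality gives $\mathbb P(|T[v_0,\dots,v_j]|>z)\le2e^{-qz^2/2}$. Take $z$ large in terms of $j$ and apply the union bound.
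\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
Let $\chi_0$ be smooth and supported in $(-1,1)$, with $\chi_0(0)=1$. Define $F:\R^{d+1}\to\R^p$ by
\[
F(u,z)=(u,z,0)+\chi_0(z)\,(0,U(u)).
\]
The support of $\mu[U,\xi]$ is $\M=F(\M_0)$. The map $F$ differs from the inclusion by at most $Cc_0$ in the norm $\|\cdot\|_k$. For small $c_0$ it therefore satisfies $|F(x)-F(x')|\ge|x-x'|/2$, and $\M$ is an embedded submanifold.

Let $x=F(x_0)$ with $x_0\in\M_0$, and let $\Psi^0_{x_0}$ be the tangent chart of $\M_0$ at $x_0$. Lemma~\ref{lem:inverse}, applied to $F\circ\Psi^0_{x_0}$ and $E=T_x\M$, gives a chart $\Psi_x$ with $\|\Psi_x\|_k\le C$ on a ball of constant radius. By the lower Lipschitz bound on $F$, its image contains all points of $\M$ within a constant distance of $x$.

The density is $\kappa(1+\xi)\det(I+\nabla U^\top\nabla U)^{-1/2}$ on the graph over $[0,1]^d$, and $\kappa$ elsewhere. The $d\times d$ matrix $\nabla U^\top\nabla U$ has $\|\cdot\|_\beta$-norm at most $C$. So the density is bounded below and has bounded $\|\cdot\|_\beta$-norm in the charts. None of these constants depends on $p$. \qed

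\subsection{Proof of Proposition~\ref{prop:separation}}\label{app:separation}
Let $z_Q=\int_Q(\omega(1+\xi)-\omega'(1+\xi'))\,du$, and choose $\sigma_Q\in\{\pm1\}$ with $\sigma_Qz_Q=|z_Q|$. These signs do not depend on $g$. For each root $Z$, define the $(j+1)$-linear form
\[
T_Z[w,v_0,\dots,v_{j-1}]=\sum_{Q\text{ leaf},\ Q\subset Z}\sigma_Q\,\langle g_Q,w\rangle\prod_{l<j}\langle e_{\iota(Q_l)},v_l\rangle .
\]
Distinct leaves in $Z$ have distinct tuples of labels, so Lemma~\ref{lem:tensor} applies. Call $Z$ \emph{good} if $\|T_Z\|\le C_j$. Each root is good with probability at least $1/2$.

Let $\chi:\R\to\R$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split $y\in\R^{p-d}$ into blocks $w,v_0,\dots,v_{j-1}\in\R^q$ and the remaining coordinates, and put
\[
f(u,y)=c_2\,\ell_j^{\gamma-1-j}\,\chi\big(|y|^2/\ell_j^2\big)\sum_{Z\text{ good}}\psi_Z(u)\,T_Z[w,v_0,\dots,v_{j-1}] .
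\]
The terms have disjoint supports. Each is $c_2\ell_j^\gamma$ times the dilation by $\ell_j$ of a function whose derivatives of order at most $\lceil\gamma\rceil$ are bounded by $C$ in operator norm. By \eqref{eq:scaling}, $\|f\|_\gamma\le1$ for a small constant $c_2$.

Let $Q$ be a leaf with a good root, and let $u\in Q^\circ$. Then $\psi_{Q_l}(u)=1$ for $0\le l\le j$. Hence $V_l(u)=c_1\ell_l^ke_{\iota(Q_l)}$, and $W(u)=\omega(u)g_Q$. Only the term of $Q$ survives in $T_{Q_j}$. Since $|g_Q|=1$ and $|U|\le\ell_j$,
\[
f(u,U(u))=c_2c_1^j\,(\ell_0\cdots\ell_{j-1})^k\,\ell_j^{\gamma-1-j}\,\sigma_Q\,\omega(u).
\]
The same formula holds for the second measure, with $\omega'$ in place of $\omega$. The function $f$ vanishes above the roots that are not good. The two measures agree outside the parts of the graphs above the cubes $Q^\circ$. Since $\ell_l\asymp s_l$, we obtain
\[
\int f\,d(\mu_{g,\omega,\xi}-\mu_{g,\omega',\xi'})\ge c\,\Omega_{\gamma,j}(s)\sum_{Q:\ Q_j\text{ good}}|z_Q| .
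\]
Taking the expectation in $g$ concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lowden}}\label{app:lowden}
Both lower bounds use the following reduction. Let $\theta$ be a random parameter independent of $g$, and let the sample $X$ have law $\mu_{g,\theta}^{\otimes n}$ given $(g,\theta)$. Suppose that $\theta'$ is such that $(g,X,\theta')$ has the same law as $(g,X,\theta)$. By the triangle inequality, every estimator, even one that knows $g$, satisfies
\begin{equation}\label{eq:reduction}
\E\,d_\gamma(\hat\mu,\mu_{g,\theta})\ge\tfrac12\,\E\,d_\gamma(\mu_{g,\theta},\mu_{g,\theta'}).
\end{equation}
In our applications $(\theta,\theta')$ is independent of $g$, so Proposition~\ref{prop:separation} can be applied conditionally on $(\theta,\theta')$.

Let $s\in[\delta,1]$. Fix a smooth nonzero function $\varphi$ supported in $([0,1]^d)^\circ$ with $\int\varphi=0$, and let $\varphi_Q$ be its copy on $Q$. For independent uniform signs $\theta_Q$ and a small constant $c_3$, put
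\[
\omega=c_3\ell_0^k\sum_{Q\text{ leaf}}\varphi_Q,\qquad\xi_\theta=\frac{c_3}{\sqrt{ns^d}}\sum_{Q\text{ leaf}}\theta_Q\varphi_Q .
\]
Since $s\ge\delta$, we have $(ns^d)^{-1/2}\le s^\beta$, so these pairs are admissible. The support depends only on $g$.

The sample is the image of a sample $Y$ from $\mu[0,\xi_\theta]$ under a map that depends only on $g$. Let $\theta'$ be drawn from the conditional law of $\theta$ given $Y$, independently of $(g,\theta)$ given $Y$. This meets the requirements of \eqref{eq:reduction}.

Flipping one sign $\theta_Q$ changes the law of $Y_1$ by a $\chi^2$-divergence of at most $Cc_3^2\ell_0^d/(ns^d)\le Cc_3^2/n$. For small $c_3$, it thus changes the law of $Y$ by at most $1/2$ in total variation. So every test of $\theta_Q$ errs with probability at least $1/4$. With $\varrho=\mathbb P(\theta_Q=1\mid Y)$, this gives
\[
\mathbb P(\theta_Q\ne\theta'_Q)=\E[2\varrho(1-\varrho)]\ge\E[\varrho\wedge(1-\varrho)]\ge1/4 .
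\]
There are $\asymp s^{-d}$ leaves, each of volume $\asymp s^d$. Therefore
\begin{equation}\label{eq:densitygap}
\E\sum_{Q\text{ leaf}}\Big|\int_Q\varphi_Q\,(\xi_\theta-\xi_{\theta'})\,du\Big|\ge\frac c{\sqrt{ns^d}} .
\end{equation}
For $\gamma\ge1$, Proposition~\ref{prop:separation} and \eqref{eq:reduction} bound the average risk below by $c\,s^k\Omega_{\gamma,j}(s)/\sqrt{ns^d}$. The estimator may depend on $g$, so the bound holds for at least one known support. We then maximize over $j$ and $s$.

For the term $\delta^{\beta+\gamma}$ and any $\gamma>0$, take $s=\delta$ and $j=0$. The functions $(u,y)\mapsto c\,\ell_0^\gamma\sum_Q\sigma_Q\varphi_Q(u)$, with $\sigma_Q=\pm1$, have $\|\cdot\|_\gamma$-norm at most $1$. By \eqref{eq:densitygap} and \eqref{eq:reduction}, the risk is at least $c\,\delta^\gamma/\sqrt{n\delta^d}=c\,\delta^{\beta+\gamma}$. \qed

\subsection{Proof of Proposition~\ref{prop:lowsup}}\label{app:lowsup}
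Let $s\in[h,1]$ and $m=\lceil s/h\rceil$. For each leaf $Q$, divide $Q^\circ$ into $m^d$ equal cubes $I$, of side $\ell\asymp h$. For independent uniform signs $\theta_I$ and a small constant $c_3$, consider the admissible pairs
\[
\omega_\theta=c_3\ell^k\sum_I\theta_I\psi_I,\qquad\xi=0 .
\]
The sample is obtained from a sample $Y$ of $\mu_0$, independent of $(g,\theta)$, by moving the points of the face onto the graph. Call $I$ \emph{empty} if $I\times\{0\}$ contains no point of $Y$. Obtain $\theta'$ from $\theta$ by resampling the signs of the empty cubes. This does not change the sample, so \eqref{eq:reduction} applies. Each cube is empty with probability $(1-\kappa\ell^d)^n\ge c$.

Let $N_Q\le m^d$ be the number of empty cubes in the leaf $Q$. By Khintchine's inequality,
\[
\E\Big[\Big|\sum_{I\subset Q}(\theta_I-\theta'_I)\Big|\ \Big|\ Y\Big]\ge c\sqrt{N_Q}\ge c\,N_Q\,m^{-d/2}.
\]
As $\E N_Q\ge cm^d$, it follows that
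\[
\E\sum_{Q\text{ leaf}}\Big|\int_Q(\omega_\theta-\omega_{\theta'})\,du\Big|\ge c\,s^{-d}h^{k+d}m^{d/2}\ge\frac{c\,h^k}{\sqrt{ns^d}} .
\]
For $\gamma\ge1$, Proposition~\ref{prop:separation} now gives $\cR_\gamma\ge c\,h^k\Omega_{\gamma,j}(s)/\sqrt{ns^d}$ for all $j$ and $s$. The choice $j=0$, $s=h$ gives $c\,h^{k+\gamma-1}\ge c\,h^{k\gamma}$, so both terms of $\Ds_\gamma$ are covered.

For $\gamma<1$, take $s=h$ and the test function $f=\frac12(1\wedge{\rm dist}(\cdot,\M'))^\gamma$, where $\M'$ is the support of the second measure. It has $\|f\|_\gamma\le1$ and vanishes on $\M'$. If $\theta_I\ne\theta'_I$, the two $1$-Lipschitz graphs are at vertical distance $2c_3\ell^k$ above $I^\circ$. Hence $f\ge c\,h^{k\gamma}$ on that part of the first graph. The expected total volume of these cubes $I^\circ$ is at least $c$, so $\cR_\gamma\ge c\,h^{k\gamma}$. \qed

\section{Proofs of the upper bounds}

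\subsection{Proof of Proposition~\ref{prop:charts}}\label{app:charts}
\textbf{Covering.} Let $\mu\in\cP_p$ have support $\M$. The map $\Psi_x$ is $K$-Lipschitz and does not decrease volumes. Hence $\mu(B^p(x,r))\ge cr^d$ for $x\in\M$ and $r\le1$, and every $r$-separated subset of $\M$ has at most $Cr^{-d}$ points. Consider a maximal $\epsilon/2$-separated subset of the support of $\mu^\star$, and the balls of radius $\epsilon/2$ around its points. The probability that one of them misses $\X$ is at most $C\epsilon^{-d}e^{-cn\epsilon^d}$. This is at most $1/n$ if $C_1$ is large, which proves the first claim.

\textbf{Charts.} Choose an element of $\cP(\X)$, with support $\tilde\M$. Let $\tau$ be a small constant, fixed below, and assume $\epsilon\le\tau$. Let $(x_a)$ be a maximal $\tau$-separated subset of $\X$. It has at most $C\tau^{-d}$ points. Let $\chi_a$ be a smooth radial cutoff, equal to $1$ on the closed ball of radius $2\tau$ around $x_a$ and supported in $B^p(x_a,3\tau)$. Put $\rho_a=\chi_a\prod_{a'<a}(1-\chi_{a'})$. These functions sum to $1$ on the support of every candidate.

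Fix $a$. Let $\pi$ be the orthogonal projection onto $E=T_{x_a}\tilde\M$, and identify $E$ with $\R^d$. Let $\mu\in\cP(\X)$ have support $\M$ and chart $\Psi=\Psi_{x_a}$. For a unit vector $v\in T_{x_a}\M$, we have $\Psi(\sqrt\epsilon\,v)=x_a+\sqrt\epsilon\,v+O(\epsilon)$. This point is within $\epsilon$ of a point of $\X\subset\tilde\M$. That point is within $C\sqrt\epsilon$ of $x_a$, and hence within $C\epsilon$ of $x_a+E$. So ${\rm dist}(v,E)\le C\sqrt\epsilon$, and Lemma~\ref{lem:inverse} applies to $\Psi$ and $E$ once $n_0$ is large.

We obtain a constant $r_1$, independent of $\tau$, and a map $\phi^0=\Psi\circ H:B_E(0,r_1)\to\M$ with $\|\phi^0\|_k\le C$, such that
\begin{equation}\label{eq:localinverse}
\pi(\phi^0(v)-x_a)=v,\qquad\phi^0(\pi(x-x_a))=x\quad\text{for }x\in\M\cap B^p(x_a,r_1).
\end{equation}
Fix $\tau$ so small that the cube $[-4\tau,4\tau]^d$ lies in $B_E(0,r_1)$ and is mapped by every such $\phi^0$ into $B^p(x_a,r_1/2)$. Rescale this cube to $[0,1]^d$. The map $x\mapsto\pi(x-x_a)$ becomes $L_a$, and $\phi^0$ becomes $\phi_a$, which depends only on $\M$. Let $\tilde\phi_a$ be the map obtained from $\tilde\M$. By the area formula, $\rho_a\mu=(\phi_a)_\#(\zeta_a\,du)$ with
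\[
\zeta_a=(\rho_af_\mu)\circ\phi_a\cdot\det(\nabla\phi_a^\top\nabla\phi_a)^{1/2}.
\]
The determinant is bounded below because $L_a\circ\phi_a={\rm Id}$. Thus $\|\zeta_a\|_\beta\le C$.

\textbf{Closeness of the charts.} By \eqref{eq:localinverse}, the difference $\Gamma=\phi_a-\tilde\phi_a$ vanishes at $L_ax$ whenever $x\in\X\cap B^p(x_a,r_1)$ and $L_ax\in[0,1]^d$. Every point of $\phi_a([0,1]^d)$ is within $\epsilon$ of $\X$. So there is a constant $C_2$ such that every ball of radius $C_2\epsilon$ contained in $[0,1]^d$ contains a zero of $\Gamma$.

Let $Q\subset[0,1]^d$ be a cube of side $\Lambda\epsilon$, where $\Lambda$ is a large constant. Every point of $Q$ is within $C\epsilon$ of a zero of $\Gamma$ in $Q$. Let $P$ be the Taylor polynomial of degree $\underline k$ of $\Gamma$ at the centre of $Q$, so that $|\Gamma-P|\le C(\Lambda\epsilon)^k$ on $Q$. Markov's inequality, applied to $\langle P,e\rangle$ for each unit vector $e$, gives $\sup_Q\|\nabla P\|\le C(\Lambda\epsilon)^{-1}\sup_Q|P|$. Therefore
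\[
\sup_Q|P|\le C(\Lambda\epsilon)^k+C\Lambda^{-1}\sup_Q|P| ,
\]
with $C$ independent of $\Lambda$. Taking $\Lambda=2C$, or larger, yields $\sup_Q|\Gamma|\le C'\epsilon^k$. \qed

\subsection{Proof of Proposition~\ref{prop:stochastic}}\label{app:stochastic}
We condition on $\X$. There are at most $C\log(n)^{J+1}$ pairs $(a,\bt)$. So it suffices to show that for each of them, with $s=s(\bt)$,
\begin{equation}\label{eq:oneclass}
\E\sup_{D\in\cD_{a,\bt}}\Big|\int D\,d(\mu_n-\mu^\star)\Big|\le C\sqrt{\log n}\ \frac{\alpha(\bt)}{\sqrt{ns^d}} .
\end{equation}
Suppose $j\ge1$. Then $s\ge t_2\ge\epsilon/2$. If $s=\epsilon/2$, then $ns^d\le C\log n$, and \eqref{eq:oneclass} follows from the bound $|D|\le C\alpha(\bt)$ given by \eqref{eq:telescope}.

Otherwise, choose $l$ with $s=p^{-l/d}t_{l+2}$. Then $t_{l+2}\ge\epsilon$. Write
\[
D=\rho\,\langle w_{t_1},G\rangle,\qquad G=A(u)[\,\cdot\,,w_{t_2},\dots,w_{t_j}]\in\R^p,\qquad|G|\le C(t_2\cdots t_j)^k .
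\]
The maps $A$ and $w_{t_i}$, for $i\ge l+2$, are polynomials in $u$ of bounded degree on each dyadic cube of side $t_{l+2}$. Expand the $l$ vectors $w_{t_2},\dots,w_{t_{l+1}}$ in coordinates. Every coordinate of $G$ then lies in the space $\mathcal V$ spanned by the products of such a piecewise polynomial with one coordinate of each of these $l$ vectors. This space does not depend on $A$, and
\[
\dim\mathcal V\le Cp^l\,t_{l+2}^{-d}=Cs^{-d}.
\]
Let $(b_i)$ be an orthonormal basis of $\mathcal V$ in $L^2(\rho\mu^\star)$. Then $G=\sum_ib_iG_i$ for vectors $G_i\in\R^p$ with $\sum_i|G_i|^2=\int|G|^2\rho\,d\mu^\star$. As $\mathcal V$ is finite-dimensional, this expansion holds outside a single $\rho\mu^\star$-null set for all $A$. By the Cauchy--Schwarz inequality,
\[
\sup_D\Big|\int D\,d(\mu_n-\mu^\star)\Big|\le C(t_2\cdots t_j)^k\Big(\sum_i\Big|\int\rho\,b_i\,w_{t_1}\,d(\mu_n-\mu^\star)\Big|^2\Big)^{1/2}.
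\]
Each term of the last sum has expectation at most $\frac2n\int\rho^2b_i^2|w_{t_1}|^2\,d\mu^\star\le Ct_1^{2k}/n$. This proves \eqref{eq:oneclass}. For $j=0$, the same argument applies with $w_{t_1}$ replaced by $1$, with $G=A$, and with $\dim\mathcal V\le Cr^{-d}$. \qed

\subsection{Proof of Proposition~\ref{prop:deterministic}}\label{app:deterministic}
Let $\lambda=\mu-\mu'$, $\Lambda=1+\cL(\lambda)$ and $\|f\|_\gamma\le1$. It suffices to bound $\int\rho f\,d\lambda$ in one chart. Let $\zeta$ and $\zeta'$ be the densities of $\mu$ and $\mu'$ in that chart.

\textbf{Step 1: functions of the chart variable.} Let $r$ be the dyadic number in $[\delta,2\delta)$. Let $\Pi$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $r$. It is bounded on $L^\infty$, and $|\zeta-\Pi\zeta|+|\zeta'-\Pi\zeta'|\le C\delta^\beta$. Let $\sigma$ be the sign of $\Pi(\zeta-\zeta')$. The function $\rho\cdot(\Pi\sigma)\circ L$ is a bounded multiple of an element of $\cD_{a,(r)}$. Hence
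\[
\|\Pi(\zeta-\zeta')\|_{L^1}=\int\Pi\sigma\cdot(\zeta-\zeta')\,du\le\frac{C\Lambda}{\sqrt{n\delta^d}}=C\Lambda\delta^\beta .
\]
It follows that, for every bounded measurable function $F$ on $[0,1]^d$,
\begin{equation}\label{eq:L1}
\Big|\int\rho(x)F(Lx)\,d\lambda(x)\Big|\le C\Lambda\delta^\beta\sup|F| .
\end{equation}

\textbf{Step 2: decomposition of the test function.} For a dyadic cube $Q$ of side $r\in[\epsilon,1]$, let $z_Q$ be the image of its centre under $\tilde\phi$. Let $P_Q$ be the Taylor polynomial of $f$ of degree $\underline\gamma\le J$ at $z_Q$. Put $S_Q=P_Q-P_{Q'}$, where $Q'$ is the parent of $Q$, and $S_Q=P_Q$ for $Q=[0,1]^d$. By Taylor's formula, for $|z-z_Q|\le Cr$ and $j\le\underline\gamma$,
\begin{equation}\label{eq:taylor}
\|\nabla^j(f-P_Q)(z)\|+\|\nabla^jS_Q(z)\|\le Cr^{\gamma-j}.
\end{equation}
Let $Q_r(u)$ be the dyadic cube of side $r$ that contains $u=Lx$. Then
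\[
f(x)=\sum_{\epsilon\le r\le1}S_{Q_r(u)}(x)+{\rm Rem}(x),\qquad{\rm Rem}(x)=(f-P_{Q_\epsilon(u)})(x).
\]
As $S_Q$ is a polynomial, \eqref{eq:telescope} gives the exact expansion
\[
S_{Q_r(u)}(x)=\sum_{j\le\underline\gamma}\frac1{j!}\ \sum_{t_1,\dots,t_j<r}\nabla^jS_{Q_r(u)}(\phi_r(u))\big[w_{t_1}(x),\dots,w_{t_j}(x)\big].
\]
On each cube of side $r$, the symmetric form $\nabla^jS_Q(\phi_r(u))$ is a polynomial in $u$ of degree at most $J\lceil\beta\rceil$. Its norm is at most $Cr^{\gamma-j}$ by \eqref{eq:taylor}. Sorting the $t_i$, we get
\begin{equation}\label{eq:decomposition}
\rho f=\sum_{\bt:\ j\le\underline\gamma}c_\bt D_\bt+\rho\,{\rm Rem},\qquad D_\bt\in\cD_{a,\bt},\qquad|c_\bt|\le Cr^{\gamma-j}.
\end{equation}
The sum has at most $C\log(n)^{J+1}$ terms.

\textbf{Step 3: the remainder.} Let $F(u)=(f-P_{Q_\epsilon(u)})(\tilde\phi(u))$. Then $|F|\le C\epsilon^\gamma\le C\delta^\gamma$, so $F$ contributes at most $C\Lambda\delta^{\beta+\gamma}$ by \eqref{eq:L1}. On the supports of $\rho\mu$ and $\rho\mu'$, we have $|x-\tilde\phi(u)|\le C\epsilon^k$. If $\gamma\le1$, then $P_Q$ is constant and $|{\rm Rem}(x)-F(u)|\le C\epsilon^{k\gamma}$. If $\gamma>1$, then \eqref{eq:taylor} with $j=1$ gives $|{\rm Rem}(x)-F(u)|\le C\epsilon^{k+\gamma-1}$. Both bounds are at most $C\log(n)^C\Ds_\gamma$. For the second one, take $s=h$ in \eqref{eq:rates} and use $\Omega_\gamma(h)\ge h^{\gamma-1}$.

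\textbf{Step 4: the terms with $j=0$.} If $r\ge\delta$, the definition of $\cL$ bounds the contribution by $C\Lambda r^\gamma/\sqrt{nr^d}$. This is at most $C\Lambda\delta^{\beta+\gamma}$ because $\gamma\le d/2$. If $r<\delta$, the same bound follows from \eqref{eq:L1}.

\textbf{Step 5: the terms with $j\ge1$.} Let $s=s(\bt)\in[h,1]$. By the definition of $s(\bt)$, we have $t_{l+2}\le s_l$ for $0\le l<j$. In particular $t_1\le t_2\le s$. Since $j<\gamma$,
\[
|c_\bt|\,\alpha(\bt)\le Ct_1^k\,(s_0\cdots s_{j-2})^k\,s_{j-1}^{\gamma-j}\le Ct_1^k\,\Omega_\gamma(s).
\]
There are three cases.
\begin{itemize}
\item If $s\ge\delta$, the definition of $\cL$ bounds the contribution by $C\Lambda s^k\Omega_\gamma(s)/\sqrt{ns^d}\le C\Lambda\Dd_\gamma$.
\item If $s<\delta$ and $t_1\ge\epsilon$, then $D_\bt$ is $\rho$ times a function of $u$. As $\Omega_\gamma$ is nondecreasing, \eqref{eq:L1} bounds the contribution by $C\Lambda\delta^\beta\delta^k\Omega_\gamma(\delta)\le C\Lambda\Dd_\gamma$.
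\item If $s<\delta$ and $t_1=\epsilon/2$, the definition of $\cL$ bounds the contribution by $C\Lambda\epsilon^k\Omega_\gamma(s)/\sqrt{ns^d}\le C\log(n)^C\Lambda\Ds_\gamma$.
\end{itemize}
Summing over \eqref{eq:decomposition} and over the charts proves the first claim.

Suppose finally that $\mu$ and $\mu'$ have the same support. Then $x=\phi(u)$ under both measures, with the same map $\phi$, so \eqref{eq:L1} applies to every term. The remainder is bounded by $C\epsilon^\gamma$ and contributes at most $C\Lambda\delta^{\beta+\gamma}$. The third case of Step 5 is handled like the second. So $\Ds_\gamma$ does not appear. \qed

\section{Evaluation of the rates}\label{app:rates}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
For $\gamma\ge1$, take $s=1$ in \eqref{eq:rates} to get $\Dd_\gamma\ge n^{-1/2}$. For $\gamma<1\le d/2$, use $\delta^{\beta+\gamma}\ge\delta^{\beta+d/2}=n^{-1/2}$.

Now consider \eqref{eq:rates} with $\gamma=d/2$. The terms $\delta^{\beta+d/2}$ and $h^{kd/2}$ are at most $n^{-1/2}$. So are the terms with $j=0$, since $h\le s\le1$ and $k\geq 1$. Let $j\ge1$. As long as $s_j<1$, the quantity $\Omega_{d/2,j}(s)\,s^{-d/2}$ is proportional to $s^{\beta j-1}$, so it is nondecreasing in $s$. In both maxima we may therefore assume that $s_j=1$. In that case $\Omega_{d/2,j}(s)=\Omega_{\gamma,j}(s)$ for every $\gamma\ge d/2$, and the claim follows.
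\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The quantities \eqref{eq:rates} are nondecreasing in $p$, so it suffices to evaluate them for $p\ge n$. Then $s_1=1$ for all $s\ge h$, and $\Omega_\gamma(s)=s^{(\gamma-1)\wedge k}$. The maxima are attained at endpoints, which gives
\[
\Dd_\gamma\asymp n^{-1/2}\vee\delta^{\beta+\gamma\wedge2k},\qquad\Ds_\gamma\asymp h^kn^{-1/2}\vee h^{\beta+\gamma}\vee h^{2k}.
\]
We have $h^{\beta+\gamma}\le\delta^{\beta+\gamma}$. Moreover $\frac{\beta+2k}{2\beta+d}$ lies between $\frac12$ and $\frac{2k}d$, so $\delta^{\beta+2k}\le n^{-1/2}\vee h^{2k}$. The two displayed rates now follow from Theorem~\ref{th:main}.

The term $h^{2k}$ is at most \eqref{eq:classical} exactly when $\frac{2k}d\ge\frac12\wedge\frac{\beta+\gamma}{2\beta+d}$, which is \eqref{eq:threshold}. If this fails, then $\frac{2k}d$ is strictly smaller than each of $\frac12$, $\frac{\beta+\gamma}{2\beta+d}$ and $\frac{\beta+2k}{2\beta+d}$. This gives the last claim.
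\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Let $\Phi(s)=s^{k-d/2}\prod_{l\ge0}s_l^k$. By the proof of Lemma~\ref{lem:rates}, and since $h^k\le s^k$ in the second maximum of \eqref{eq:rates},
\[
\sqrt n\,\big(\Dd_{d/2}+\Ds_{d/2}\big)\le C\sup_{0<s\le1}\Phi(s).
\]
The function $\log\Phi$ is affine in $\log s$ between consecutive points $s=p^{-j/d}$, $j=0,1,2,\dots$. At these points,
\[
\Phi(p^{-j/d})=p^{\frac j2-\frac kd\left(j+\frac{j(j+1)}2\right)}=p^{\frac j2\left(1-\frac{(j+3)k}d\right)}.
\]
So $\sup\Phi=p^{a_\star}$, and the upper bound follows from Theorem~\ref{th:main} and $d_\gamma\le3d_{d/2}$.

For the lower bound, either $j_\star=0$, or $a_\star>0$ and then $j_\star<d/k-3\le\gamma-1$. So $j_\star$ is allowed in \eqref{eq:Omega}. The scale $s=p^{-j_\star/d}$ is at least $\delta$ when $n\ge p^{j_\star(2\beta+d)/d}$. In that case $\Dd_\gamma\ge\Phi(s)/\sqrt n=p^{a_\star}/\sqrt n$, and Proposition~\ref{prop:lowden} concludes the proof.
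\end{proof}

\end{document}
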